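\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\text{KL}}}
\newcommand{\kup}{\kappa_{n,k}^{\text{up}}}
\newcommand{\kdown}{\kappa_{n,k}^{\text{down}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords --}} #1}

\title{Berry-Esseen bounds for empirical relative entropy: \\ an elementary proof by merging categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garcin and Perot obtained explicit Berry-Esseen bounds for the chi-squared approximation of one-sample empirical relative entropy, starting from a multivariate Berry-Esseen theorem. We give a short proof of their result which relies on no limit theorem. The categories are merged one at a time, and each merger is controlled by an inequality for the binomial distribution, which we prove by one-variable calculus. The argument also divides the error term by more than eleven, removes its dimensional factor, and leaves the argument of the chi-squared distribution function unshifted.
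\end{abstract}

\keywords{Berry-Esseen bounds, binomial distribution, chain rule, chi-squared approximation, Kullback-Leibler divergence}

\section{Introduction}

A common test of fit for categorical data rejects a reference distribution when the relative entropy of the observed frequencies with respect to it is too large. The threshold is usually read from a chi-squared distribution, which is only the limit of the normalized statistic~\cite{Wilks}. To guarantee the level of the test for a given sample size, one needs an explicit bound on the error of this approximation.

Such a bound is the main result of Garcin and Perot~\cite[Theorem 1]{GP}. They replace relative entropy by Pearson's quadratic statistic, diagonalize the multinomial covariance, and apply Rai\v{c}'s Berry-Esseen theorem for convex sets~\cite{Raic}, which itself rests on Stein's method and on estimates of Gaussian perimeters. A bound on the Taylor remainder and a convexity argument then bring them back to relative entropy.

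In this paper, we prove the same theorem without any of these steps. By the chain rule, merging two categories removes from the statistic exactly one term, which is conditionally the relative entropy of a binomial variable. We compare this term directly with a squared Gaussian variable and conclude by induction on the number of categories. The proof is self-contained and gives a stronger inequality.

Both ingredients come from earlier work. The reduction to the binomial case by the chain rule was used by Mardia et al.~\cite{MJT} for moments and by Agrawal~\cite{Agrawal} for the moment-generating function. The comparison between binomial and Gaussian distributions is due to Zubkov and Serov~\cite{ZS}, after Alfers and Dinges~\cite{AD}, and Agrawal suggested it as a possible tool for sharpening his bound~\cite[Remark 6]{Agrawal}. Our contribution is to combine the two at the level of distribution functions, with an error term whose expectation can be computed exactly, and to shorten the proof of the binomial comparison.

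Section~\ref{sec:statistic} sets the notation and recalls the chain rule. Section~\ref{sec:bounds} contains the statements and their proofs, and Section~\ref{sec:conclusion} gathers closing remarks.

\section{The statistic and its chain rule}\label{sec:statistic}

Let $X_1,\dots,X_n$ be iid observations falling in $k\geq 2$ categories $\Omega_1,\dots,\Omega_k$ with probabilities $\mathbf p=(p_1,\dots,p_k)\in(0,1)^k$. We write $N_i$ for the number of observations in $\Omega_i$ and $\widehat{\mathbf p}_n=(N_1/n,\dots,N_k/n)$. With $0\log 0=0$, the normalized empirical relative entropy is
$$G=2n\KL\left(\widehat{\mathbf p}_n\Vert\mathbf p\right)=2\sum_{i=1}^k N_i\log\frac{N_i}{np_i}.$$
We label the categories so that $p_1=\max_i p_i$, and we set $\mu=\min_i p_i$. The cdf of the $\chi^2_\ell$ distribution is $F_\ell$, with $F_\ell(+\infty)=1$. The standard Gaussian cdf and density are $\Phi$ and $\varphi$.

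With two categories, relative entropy is the function
$$d(a,u)=a\log\frac{a}{u}+(1-a)\log\frac{1-a}{1-u},\qquad a\in[0,1],\ u\in(0,1).$$
It also measures the effect of merging $\Omega_k$ into $\Omega_1$. Put
$$S=N_1+N_k,\qquad \theta=\frac{p_k}{p_1+p_k}\leq\frac12.$$
The merged counts $\mathbf N'=(S,N_2,\dots,N_{k-1})$ are multinomial with probabilities $(p_1+p_k,p_2,\dots,p_{k-1})$, the first of which is still the largest. If $G'$ is their statistic, then
\begin{equation}\label{eq:chain}
G-G'=2N_k\log\frac{N_k}{S\theta}+2N_1\log\frac{N_1}{S(1-\theta)}=2S\,d(N_k/S,\theta),
\end{equation}
this quantity being read as $0$ when $S=0$. Conditionally on $\mathbf N'$, the count $N_k$ has the binomial distribution $\Bin(S,\theta)$.

\section{Asymptotic and pre-asymptotic behaviour of the statistic}\label{sec:bounds}

After stating the bounds, we treat the case of two categories and deduce the general case from equation~\eqref{eq:chain}.

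\subsection{Statement of the bounds}

The distance between the cdf of $G$ and $F_{k-1}$ has been studied by several methods. By counting lattice points in convex bodies, Ulyanov and Zubov obtain the rate $n^{-1+1/k}$ for $k\geq 4$, with an unspecified constant~\cite{UZ}. Molavipour, Bassi, and Skoglund report an explicit bound and a rate $n^{-1/2}$~\cite{MBS}. From Stein's method, Gaunt derives explicit bounds of order $(n\mu)^{-1/10}$ for $k=2$ and $(n\mu)^{-1/6}$ for $k\geq 3$~\cite[Corollary 2.4]{Gaunt}. For two categories, Harremo\"es and Tusn\'ady observed that $G$ can be much closer to its limit than Pearson's statistic is~\cite{HT}, which is a reason to avoid the latter as an intermediate step.

The result we want to prove is the following.

\begin{thm}[Garcin and Perot~\cite{GP}]\label{thm:GP}
As $n\to\infty$, $G$ converges in distribution to $\chi^2_{k-1}$. For every $n\geq 1$ and $x>0$,
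\begin{equation}\label{eq:GP}
\boxed{F_{k-1}\left(\kdown(x)\right)-\mathcal E_{n,k}\leq\proba(G\leq x)\leq F_{k-1}\left(\kup(x)\right)+\mathcal E_{n,k}},
\end{equation}
where
$$\mathcal E_{n,k}=\left(42(k-1)^{1/4}+16\right)\sum_{i=1}^k\frac{(1-p_i)^{3/2}}{(np_i)^{1/2}}$$
and, with $\min\emptyset=+\infty$,
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kdown(x)&=\min\left\{z>0 \,:\, z+z^{3/2}/\sqrt{\mu n}=x\right\},\\
\kup(x)&=\min\left\{z>0 \,:\, z-z^{3/2}/\sqrt{\mu n}=x\right\}.
\end{aligned}
\end{equation}
For fixed $x$ and $n\to\infty$,
\begin{equation}\label{eq:expansion}
\kdown(x)=x-\frac{x^{3/2}}{\sqrt{\mu n}}+\mathcal O\left(\frac1n\right),\qquad
\kup(x)=x+\frac{x^{3/2}}{\sqrt{\mu n}}+\mathcal O\left(\frac1n\right).
\end{equation}
\end{thm}

In~\cite{GP}, the two thresholds~\eqref{eq:kappa} are written out with Cardano's formulas. Appendix~\ref{sec:cubic} checks that the two descriptions agree. Theorem~\ref{thm:GP} will follow from a uniform bound.

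\begin{thm}\label{thm:uniform}
For every $n\geq 1$,
\begin{equation}\label{eq:uniform}
\boxed{\sup_{x\in\mathbb R}\left|\proba(G\leq x)-F_{k-1}(x)\right|\leq\delta_{n,k}=\sum_{i=2}^k\sqrt{\frac{\pi}{np_i}}}.
\end{equation}
\end{thm}

Both theorems are proved in Section~\ref{sec:proof}.

The uniform distribution gives an idea of the gain. For $k=2$ and $k=4$, the error $\delta_{n,k}$ is below $1$ as soon as $n\geq 7$ and $n\geq 114$ respectively, whereas $\mathcal E_{n,k}<1$ requires about $3.4\times 10^3$ and $1.4\times 10^5$ observations. When $k=2$ and $n$ is even, $G$ then has an atom at $0$ of mass $\binom{n}{n/2}2^{-n}\sim\delta_{n,2}/\pi$, so the numerical constant in~\eqref{eq:uniform} cannot be divided by more than $\pi$. For fixed $k\geq 4$, the rate $n^{-1/2}$ shared by the two theorems is not optimal~\cite{UZ}.

\subsection{Two-category case}

For $m\geq 1$, $0\leq j\leq m$, and $u\in(0,1)$, we define the signed root
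$$r_j(u)=\sgn(j/m-u)\sqrt{2m\,d(j/m,u)}.$$
It is strictly increasing in $j$, because $d(\cdot,u)$ is strictly convex with minimum $0$ at $u$.

Up to the treatment of $j=0$ and $j=m$, the next lemma is the theorem of Zubkov and Serov~\cite{ZS}. We follow their strategy, which is to differentiate in $u$ and to find at most one change of sign. We dispense with Stirling's formula, and we read the required monotonicity from an integral instead of differentiating twice more.

\begin{lem}\label{lem:ZS}
If $B\sim\Bin(m,u)$ under $\proba_u$, then, for $0\leq j\leq m$,
$$\proba_u(B<j)\leq\Phi(r_j(u))\leq\proba_u(B\leq j).$$
\end{lem}

\begin{proof}
Since $r_{m-j}(1-u)=-r_j(u)$, the right inequality is the left one applied to $m-B$. The left one is trivial for $j=0$. We thus fix $j\geq 1$ and write $a=j/m$ and $r=r_j$.

The function $d(\cdot,u)$ and its derivative vanish at $u$, and its second derivative at $\xi$ is $1/(\xi(1-\xi))$. With $\xi=(1-s)u+sa$, Taylor's integral formula gives
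$$r(u)=\frac{a-u}{1-u}\,w(u),\qquad w(u)=\left(2m\int_0^1(1-s)\,\frac{1-u}{\xi}\,\frac{1-u}{1-\xi}\,ds\right)^{1/2}.$$
This includes $a=1$, for which the integrand is $(1-u)/\xi$. Both fractions in the integral are non-increasing in $u$, the second being the reciprocal of $1-s+s(1-a)/(1-u)$. Hence the smooth positive function $w$ is non-increasing.

Differentiating $r^2=2m\,d(a,u)$ gives $rr'=m(u-a)/(u(1-u))$, so that $r'=-m/(uw)$, by continuity at $u=a$. On the other hand, the derivative of the binomial sum telescopes:
$$\frac{\partial}{\partial u}\proba_u(B<j)=-\frac{j}{u}\binom{m}{j}u^j(1-u)^{m-j}=-\frac{c}{u}\,\varphi(r(u)).$$
Here $c$ does not depend on $u$, because $u^j(1-u)^{m-j}=a^j(1-a)^{m-j}e^{-r(u)^2/2}$, with $0^0=1$. Therefore $\Delta(u)=\Phi(r(u))-\proba_u(B<j)$ satisfies
$$\Delta'(u)=\frac{\varphi(r(u))}{u}\left(c-\frac{m}{w(u)}\right).$$
The last factor is non-increasing, so the sign of $\Delta'$ can only change from positive to negative, and $\Delta$ is at least the smaller of its limits at $0$ and $1$. As $u\to 0$, we have $r(u)\to+\infty$ and $\Delta(u)\to 1-1=0$. As $u\to 1$, we have $\proba_u(B<j)\to 0$, so the limit of $\Delta$ is non-negative. Thus $\Delta\geq 0$.
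\end{proof}

Lemma~\ref{lem:ZS} says that the Gaussian approximation of the signed root is wrong by at most one atom of $B$. We bound the atoms in the standard way, through the characteristic function. Leaving the integral unevaluated will let us average over a random $m$.

\begin{lem}\label{lem:binomial}
Let $m\geq 0$, $0<u\leq 1/2$, $B\sim\Bin(m,u)$, and $H=2m\,d(B/m,u)$, with $H=0$ if $m=0$. For every real $x$,
$$\left|\proba(H\leq x)-F_1(x)\right|\leq\int_{-1}^1(1-uy^2)^m\,dy.$$
\end{lem}

\begin{proof}
The claim is trivial if $m=0$ or $x<0$. Otherwise, let $M=\max_j\proba(B=j)$ and $r_j=r_j(u)$. Lemma~\ref{lem:ZS} remains true with $r_{-1}=-\infty$ and $r_{m+1}=+\infty$. Given a real $t$, choose $j$ such that $r_j\leq t<r_{j+1}$. Then
$$\proba(r_B\leq t)=\proba(B\leq j)\qquad\text{and}\qquad\proba(B\leq j-1)\leq\Phi(t)\leq\proba(B\leq j+1).$$
So $\proba(r_B\leq t)$ is within $M$ of $\Phi(t)$, and so is $\proba(r_B<t)$, by taking left limits. Since $H=r_B^2$, the choices $t=\pm\sqrt x$ give $|\proba(H\leq x)-F_1(x)|\leq 2M$. To conclude, we write
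$$2\,\proba(B=j)=\int_{-1}^1e^{-\mathrm i\pi jy}\left(1-u+ue^{\mathrm i\pi y}\right)^m dy$$
and we use $u\leq 1/2$ and $|\sin(\pi y/2)|\geq|y|$ on $[-1,1]$ to get
\[
\left|1-u+ue^{\mathrm i\pi y}\right|^2=1-4u(1-u)\sin^2(\pi y/2)\leq 1-2uy^2\leq(1-uy^2)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:GP} and~\ref{thm:uniform}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We argue by induction on $k$. We may start from $k=1$, where $G=0$, $F_0$ is the cdf of the constant $0$, and both sides of~\eqref{eq:uniform} vanish.

Let $k\geq 2$. We merge $\Omega_k$ into $\Omega_1$ as in Section~\ref{sec:statistic}, and we take a standard Gaussian variable $Z$ independent of the observations. By equation~\eqref{eq:chain}, we can apply Lemma~\ref{lem:binomial} conditionally on $\mathbf N'$, with $m=S$ and $u=\theta$, at the point $x-G'$. Since $S\sim\Bin(n,p_1+p_k)$ and $(p_1+p_k)\theta=p_k$, we obtain
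\begin{align*}
\left|\proba(G\leq x)-\proba(G'+Z^2\leq x)\right|
&\leq\int_{-1}^1\E\left[(1-\theta y^2)^S\right]dy=\int_{-1}^1(1-p_ky^2)^n\,dy\\
&\leq\int_{\mathbb R}e^{-np_ky^2}\,dy=\sqrt{\frac{\pi}{np_k}}.
\end{align*}
Next, $F_{k-1}(x)=\E[F_{k-2}(x-Z^2)]$. Conditioning on $Z$ and applying the induction hypothesis to $G'$ thus gives
$$\left|\proba(G'+Z^2\leq x)-F_{k-1}(x)\right|\leq\sum_{i=2}^{k-1}\sqrt{\frac{\pi}{np_i}}.$$
Adding the two inequalities proves~\eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GP}]
The convergence in distribution follows from $\delta_{n,k}\to 0$. For $i\geq 2$, we have $p_i\leq 1/2$, so that
$$\mathcal E_{n,k}\geq\frac{58}{2^{3/2}}\sum_{i=2}^k\frac{1}{\sqrt{np_i}}=\frac{58}{\sqrt{8\pi}}\,\delta_{n,k}>11\,\delta_{n,k}.$$
Definition~\eqref{eq:kappa} shows that $\kdown(x)\leq x\leq\kup(x)$. As $F_{k-1}$ is non-decreasing, \eqref{eq:uniform} implies~\eqref{eq:GP}.

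Finally, let $L=\sqrt{\mu n}$. When $L^2\geq 8x$, the function $z-z^{3/2}/L$ vanishes at $0$ and is at least $x$ at $2x$, so that $\kup(x)\leq 2x$. Each threshold is then a bounded solution of $\kappa=x\pm\kappa^{3/2}/L$. This equation first gives $\kappa=x+\mathcal O(1/L)$ and then $\kappa=x\pm x^{3/2}/L+\mathcal O(1/L^2)$, which is~\eqref{eq:expansion}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Berry-Esseen bounds for one-sample empirical relative entropy reduce to a one-dimensional fact. Each category other than the most likely one contributes one degree of freedom to the limit and at most $\sqrt{\pi/(np_i)}$ to the error. The argument depends on the exact identity~\eqref{eq:chain}, so the method of~\cite{GP} keeps its interest for nonlinear statistics without a chain rule. We have not addressed the two-sample statistic, for which a counterpart of Lemma~\ref{lem:binomial} involving two binomial variables would be a natural first step.

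\appendix

\section{Closed form of the thresholds in Theorem~\ref{thm:GP}}\label{sec:cubic}

Let $L=\sqrt{\mu n}$. By definition~\eqref{eq:kappa}, $\sqrt{\kdown(x)}$ is the smallest positive number among the real roots of $y^2+y^3/L=x$, and $\sqrt{\kup(x)}$ is the smallest positive number among their opposites. The substitution $y=L(v-1)/3$ turns this equation into
$$v^3-3v=2b,\qquad b=\frac{27x}{2L^2}-1>-1.$$
If $27x\leq 4\mu n$, that is $b\leq 1$, the identity $(2\cos\alpha)^3-3(2\cos\alpha)=2\cos 3\alpha$ gives the three roots
$$y=\frac L3\left[2\cos\left(\frac13\arccos b-\frac{2r\pi}{3}\right)-1\right],\qquad r\in\{0,1,2\}.$$
If $b>1$, there is a single real root, since the local extrema of $v^3-3v$ are $\pm 2$. It is $v=t+1/t$ with $t^{\pm 3}=b\pm\sqrt{b^2-1}$, that is
$$y=\sqrt[3]{\frac L3}\,\sum_{\pm}\sqrt[3]{-\frac{L^2}{9}+\frac{3x}{2}\pm\sqrt{\frac{9x^2}{4}-\frac{L^2x}{3}}}-\frac L3.$$
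These are the numbers $\kappa_{n,k,r}(x)$ and $\kappa_{n,k,>}(x)$ from which the thresholds are selected, by the same rule, in~\cite[Theorem 1]{GP}.

\end{document}
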